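# Markov Chain Truncation for Exact Sampling in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard exact methods for inferring the parameters of a Markov random field need either exact samples from the field or unbiased estimates of its reciprocal normalizer $1/Z$. Russian roulette truncation provides such estimates, but they can be negative. We show that truncating a coupled Markov chain can give an exact sample instead, if the coupling is likely to succeed given *every* path of the first chain. We construct such couplings for fields of bounded degree in which, under every conditioning, locally allowed values have probability bounded below and the total influence of a site decays quickly enough with distance. On $n$ sites the resulting sampler takes expected time $O(n\log^c n)$, where $c$ is a large constant depending on these assumptions. It needs neither monotonicity nor slow growth of the graph. On bounded-degree graphs it covers the hard-core model and bounded-field Ising models below their tree uniqueness thresholds, and colourings with at least $11/6$ times as many colours as the maximum degree. The best earlier bound we know throughout these ranges is $O(n^2)$.

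## 1 Introduction

The posterior over the parameters of a Markov random field is doubly-intractable, because its density contains a normalizer $Z(\theta)$ that we cannot compute. Auxiliary variable methods cancel the normalizer, but need an exact sample from the field at every iteration (Møller et al., 2006; Murray et al., 2006). A common substitute is the last state of a Markov chain run (Caimo and Friel, 2011). For many fields on $n$ sites, $O(n\log n)$ Gibbs updates give a good approximate sample (Chen, Liu and Vigoda, 2021). However, the substitution changes the equilibrium distribution of the parameters.

Lyne et al. (2015) avoid exact sampling by estimating $1/Z(\theta)$ with a randomly truncated series. Wei and Murray (2017) improve these estimates by truncating coupled Markov chains, following Glynn and Rhee (2014). Their estimates can still be negative, and in general no procedure that sees only the importance weights can prevent this (Jacob and Thiery, 2015). This line of work assumes that exact samples are much more expensive than approximate ones. The known bounds agree: near-linear exact samplers need extra structure, and the general conversion of Göbel et al. (2024) takes quadratic time on these fields.

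We close this gap, up to logarithmic factors, for bounded-degree fields whose marginals are bounded below and whose influences decay (Assumption 1, Theorem 1). On these fields an iteration of the exact exchange algorithm takes near-linear expected time. The sampler comes from two changes to Markov chain truncation.

First, we remove the weights. Russian roulette computes a correction rarely and compensates with a large weight, which causes the negative values. We compensate by increasing the *probability* that the correction is nonzero. The correction then replaces one state by another, and the output is an exact sample. The coupling involves only two chains, and it may be very expensive, because it is almost never simulated.

Second, this construction needs more than a coupling that succeeds on average. It needs one that is likely to succeed whatever path the first chain took. We build one for a Gibbs sampler that alternates between two sets of well-separated sites. The guarantees are asymptotic, and the power of the logarithm is too large for us to claim a practical algorithm.

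## 2 Preliminaries

Let $G$ be a graph on $n\ge2$ sites with degrees at most $\Delta$, where $\Delta\ge3$. All distances $d(u,v)$ are measured in $G$. We want to sample from

$$P(x)=\frac{P^*(x)}{Z},\qquad P^*(x)=\prod_C\phi_C(x_C),\qquad x\in\{1,\dots,q\}^n,$$

where $C$ ranges over the cliques of $G$, the factors are nonnegative, and $Z>0$. Arithmetic operations and uniform random draws have unit cost.

A *pinning* $\tau$ is an assignment of values to some of the sites that has positive probability. The other sites are *free*. We write $P^\tau$ for the conditional distribution and $P^\tau_v$ for its marginal at $v$. A value is *allowed* at a free site $v$ if, with that value, every factor involving only $v$ and pinned sites is nonzero. Other values have probability zero. We write $\mathrm{TV}$ for total variation distance.

**Assumption 1.** *There are $b>0$ and numbers $\delta(r)$ with $\sum_r r\,\delta(r)<\infty$ such that, for every pinning $\tau$ and free site $v$:*

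*(a) every allowed value $a$ has $P^\tau_v(a)\ge b$;*

*(b) for all allowed values $a,a'$ and all $r\ge1$,*

$$\sum_{w:\,d(v,w)=r}\mathrm{TV}\big(P^{\tau,\,v=a}_w,\;P^{\tau,\,v=a'}_w\big)\le\delta(r).$$

Part (b) is known as total influence decay. Section 5 verifies the assumption for several models. We treat $q,\Delta,b,\delta$ as fixed. Our algorithm is given $b$ and an integer $R\ge2$ such that

$$\sum_{r\ge R}(1+r\ln\Delta)\,\delta(r)\le b/8. \tag{1}$$

### 2.1 Russian Roulette Truncation

Suppose that an approximate sample $X$ is coupled to an exact sample $Y$ that is expensive to generate. If $I$ is an independent Bernoulli($\varepsilon$) variable, then

$$f(X)+\frac{I}{\varepsilon}\,\big(f(Y)-f(X)\big)$$

is unbiased for $\mathbb E f(Y)$, and it needs $Y$ only when $I=1$. In that case $X$ receives a negative weight.

If $\Pr(Y\ne X\mid X)\le\varepsilon$, we could instead multiply the probability of a disagreement by $1/\varepsilon$. Doing so in one stage takes order $1/\varepsilon$ simulations of $Y$, which cancels the saving. We will multiply by two at each of many stages.

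We use the Bernoulli factory of Huber (2016). Given $C>1$, $\gamma\in(0,1)$ and a coin with unknown bias $p\le(1-\gamma)/C$, it returns a Bernoulli($Cp$) variable using at most $9.5\,C/\gamma$ flips in expectation.

**Lemma 1.** *Suppose a procedure returns each value $y$ with probability $\eta(y)$, where $\sum_y\eta(y)\le1/4$, and otherwise returns a symbol $\bot$. Then a "doubled" procedure, making at most 40 calls to it in expectation, returns each $y$ with probability $2\eta(y)$ and otherwise returns $\bot$.*

*Proof.* Let $p=\sum_y\eta(y)$. Each call flips a coin with bias $p$, so we can draw a Bernoulli($2p$) variable with at most 38 calls in expectation. If it is 0, return $\bot$. Otherwise make fresh calls until one gives a value, and return that value. For $p>0$ this returns $y$ with probability $2p\cdot\eta(y)/p$ and adds $2p\cdot(1/p)=2$ expected calls. For $p=0$ the second stage never runs. ∎

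### 2.2 The Exchange Algorithm

Consider a model $p(x\mid\theta)=p^*(x\mid\theta)/Z(\theta)$ with prior $\pi$ and data $y$. The exchange algorithm (Murray et al., 2006) proposes $\theta'\sim t(\cdot\,;\theta)$, draws $x\sim p(\cdot\mid\theta')$, and accepts with probability

$$\min\left[1,\;\frac{\pi(\theta')\,t(\theta;\theta')\,p^*(y\mid\theta')\,p^*(x\mid\theta)}{\pi(\theta)\,t(\theta';\theta)\,p^*(y\mid\theta)\,p^*(x\mid\theta')}\right]. \tag{2}$$

When $x$ is an exact sample, this update leaves the posterior invariant.

## 3 Using Truncation to Draw an Exact Sample

Let $K$ be a Markov kernel on a finite set, with invariant distribution $\rho$. Simulating a step from $x$ produces a *record* $\omega$, which includes the new state $e(\omega)\sim K(x,\cdot)$.

**Definition 1.** *A follower is a randomized procedure that takes $x$, the record $\omega$ of a step from $x$, and a second state $y$. It returns a state $y'$ such that:*

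*(F1) if $\omega$ is generated by a step from $x$, then $y'\sim K(y,\cdot)$;*

*(F2) for all $x,y$ and every possible record $\omega$ from $x$, we have $\Pr(y'\ne e(\omega))\le1/4$, and this probability is zero when $y=x$.*

The probability in (F2) is over the follower's own randomness, with the record held fixed.

> **Algorithm 1: Truncated Coupling Sampler**
>
> *Input:* a state $x_0$ and an integer $m\ge1$.
>
> 1. Simulate $m$ steps from $x_0$, with records $\omega_1,\dots,\omega_m$ and states $x_1,\dots,x_m$.
> 2. With probability $1-2^{-m}$, return $x_m$.
> 3. Obtain $y_0$ from an independent run of Algorithm 1 on the same input.
> 4. For $i=1,\dots,m$: take the procedure that runs the follower on $(x_{i-1},\omega_i,y_{i-1})$ and reports $\bot$ if the result is $x_i$. Draw $y_i$ from its doubled version. If $y_i=\bot$, return $x_m$.
> 5. Return $y_m$.

The call in step 3 resembles the recursive form of coupling from the past (Propp and Wilson, 1996), but we never check that all starting states have coalesced.

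**Proposition 1.** *Algorithm 1 returns an exact sample from $\rho$. In expectation, including its recursive runs, it simulates at most $2m$ steps and makes at most $160\cdot2^{-m}$ calls to the follower.*

*Proof.* The number of runs is geometric with mean $1/(1-2^{-m})\le2$. The expected number that pass step 2 is therefore at most $2\cdot2^{-m}$. By (F2), Lemma 1 applies in step 4, and each doubled draw gives $\bot$ with probability at least $1/2$. So step 4 makes at most two doubled draws in expectation, each costing at most 40 expected calls. This proves the cost bounds and almost sure termination.

Let $\nu$ be the distribution of the output. Then $y_0\sim\nu$, independently of the records in step 1. For comparison, let $Y_0\sim\nu$ be independent of those records, and let $Y_i$ be the ordinary output of the follower on $(x_{i-1},\omega_i,Y_{i-1})$. Given the past of both chains, $\omega_i$ is a fresh record from $x_{i-1}$. Thus (F1) gives $Y_m\sim\nu K^m$.

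Now fix the records and define

$$M_i(y,y')=\Pr\big(\text{the follower returns }y'\text{ on }(x_{i-1},\omega_i,y)\big)\,\mathbf 1\{y'\ne x_i\}.$$

The two chains stay together once they meet. So for $y\ne x_m$, the conditional probability that $Y_m=y$ is $(\nu M_1\cdots M_m)(y)$. The algorithm returns this $y$ with conditional probability

$$2^{-m}\,\big(\nu\,(2M_1)\cdots(2M_m)\big)(y),$$

which is the same number. In both cases the remaining probability is on $x_m$. The output is therefore distributed as $Y_m$, and $\nu=\nu K^m$.

By (F1) and (F2), any two rows of $K$ are within total variation distance $1/4$. Hence $\mathrm{TV}(\nu,\rho)=\mathrm{TV}(\nu K^m,\rho K^m)\le4^{-m}\,\mathrm{TV}(\nu,\rho)$, which forces $\nu=\rho$. ∎

A follower with any polynomial cost becomes negligible for some $m=O(\log n)$. The rest of this section constructs one.

### 3.1 Coupling at One Site

We will need to couple two marginals $p$ and $p'$ that we can sample but cannot evaluate. We use the replica matching idea of Hartline et al. (2011).

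Given a value $a$, the procedure $\mathrm{Match}(a;p,p')$ forms two lists of length $N$. The first holds $N-1$ independent draws from $p$, with $a$ inserted at a uniformly random position. The second holds $N$ independent draws from $p'$. A fixed rule, depending only on the lists, pairs their entries one-to-one with as many equal pairs as possible. Match returns the partner of the inserted entry.

**Lemma 2.** *If $a\sim p$, then Match returns a sample from $p'$. For every fixed $a$ with $p(a)\ge b$,*

$$\Pr\big(\mathrm{Match}(a;p,p')\ne a\big)\le\frac{\mathrm{TV}(p,p')+N^{-1/2}}{b}.$$

*Proof.* Suppose the input is drawn from $p$. The first list is then an i.i.d. sample, and the insertion position is uniform and independent of both lists. Its partner is a uniformly chosen entry of the second list, which has distribution $p'$.

Let $\hat p,\hat p'$ be the empirical frequencies of the lists. Exactly $N(\hat p(a)-\hat p'(a))_+$ entries equal to $a$ in the first list have a partner different from $a$. The probability that the input is $a$ and the output is not $a$ is therefore

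$$\mathbb E\big(\hat p(a)-\hat p'(a)\big)_+\le|p(a)-p'(a)|+N^{-1/2},$$

since $\hat p(a)-\hat p'(a)$ has variance at most $1/N$. Dividing by $p(a)$ gives the bound. ∎

From now on we set $N=\lceil(8n/b)^2\rceil$.

### 3.2 Coupling on Separated Sites

Fix a pinning $\tau$ and a set $\Lambda$ of free sites whose pairwise distances are at least $R$. Let $\mu$ be the marginal of $P^\tau$ on $\Lambda$. No two sites of $\Lambda$ are adjacent, so pinning one does not change the values allowed at another. By Assumption 1(a), every assignment of allowed values to $\Lambda$ has positive probability. All assignments below use allowed values, so all the conditional distributions are defined.

Let $\sigma,\sigma'$ be assignments to the same subset of $\Lambda$ that differ at exactly one site $u$. Let $U$ be the rest of $\Lambda$, and let $\mu^\sigma$ be the conditional distribution on $U$. Algorithm 2 turns a sample from $\mu^\sigma$ into one from $\mu^{\sigma'}$.

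> **Algorithm 2: Edit$(\sigma,\sigma',z)$**
>
> *Input:* $\sigma,\sigma'$ as above, and an assignment $z$ to $U$.
>
> 1. List $U$ as $w_1,\dots,w_k$ by increasing distance from $u$, breaking ties uniformly at random. Write $z_j$ for the value at $w_j$. Set $z'=z$.
> 2. For $j=k,k-1,\dots,1$:
>    - Draw $a=\mathrm{Match}\big(z_j;\;\mu_{w_j}^{\sigma,z_{<j}},\;\mu_{w_j}^{\sigma',z_{<j}}\big)$.
>    - If $a\ne z_j$, set $z'_j=a$ and replace $z'_{>j}$ by $\mathrm{Edit}\big((\sigma',z_{<j},z_j),\,(\sigma',z_{<j},a),\,z'_{>j}\big)$.
> 3. Return $z'$.

Recursing on single discrepancies, and visiting a sphere in random order to obtain a harmonic sum, both follow Chen, Liu, Mani and Moitra (2023). On separated sites these devices give a bound for *each* input $z$, which is what (F2) requires.

**Lemma 3.** *If $z\sim\mu^\sigma$, then Edit returns $z'\sim\mu^{\sigma'}$. For every fixed $z$, the expected total number of recursive calls is at most $1/3$, and so is the expected number of sites where $z'$ differs from $z$.*

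*Proof.* We use induction on $|U|$. The case of empty $U$ is trivial.

For the distribution, fix the ordering, which is independent of $z$. We claim that after position $j$ is processed, $z'_{\ge j}$ has distribution $\mu^{\sigma',z_{<j}}$ given $z_{<j}$. The claim is vacuous for $j=k+1$. Suppose it holds for $j+1$.

The value $a$ is generated from $z_{\le j}$ and fresh randomness. So given $(z_{\le j},a)$, the current $z'_{>j}$ still has distribution $\mu^{\sigma',z_{\le j}}$. If $a=z_j$, this equals $\mu^{\sigma',z_{<j},a}$. Otherwise the recursive call converts it to $\mu^{\sigma',z_{<j},a}$, by the induction on $|U|$. Given $z_{<j}$, Lemma 2 shows that $a\sim\mu_{w_j}^{\sigma',z_{<j}}$. These two facts prove the claim for $j$, and $j=1$ gives $z'\sim\mu^{\sigma'}$.

For the bounds, fix $z$ and let the ordering be random. Let $t_j$ be the total variation distance between the two marginals at position $j$. Condition on $w_1,\dots,w_{j-1}$. Suppose the nearest unlisted sites are at distance $r$ from $u$, and that there are $i$ of them. The two pinnings being compared are now fixed and differ only at $u$, while $w_j$ is uniform among these $i$ sites. By Assumption 1(b), the conditional mean of $t_j$ is at most $\delta(r)/i$.

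At most $\Delta^r$ sites are at distance $r$ from $u$, and only distances $r\ge R$ occur in $U$. Summing $1/i$ within each sphere and using (1),

$$\mathbb E\sum_j t_j\le\sum_{r\ge R}(1+r\ln\Delta)\,\delta(r)\le b/8.$$

By Lemma 2, the expected number of positions with $a\ne z_j$ is at most $(b/8+nN^{-1/2})/b\le1/4$. Each such position starts one recursive call. By induction, that call has at most $1/3$ expected descendants, whatever its input. The expected total is at most $\frac14(1+\frac13)=\frac13$.

Finally, every change to a site, at any depth, is accompanied by its own recursive call. So the number of changed sites is at most the number of recursive calls. ∎

### 3.3 Following a Two-Block Gibbs Sampler

Split $\Lambda$ into nonempty sets $\Lambda_0$ and $\Lambda_1$, and put $\ell=\lceil\log_9(4n)\rceil$. One step of our kernel $K$ starts from an assignment $z^{(0)}$ to $\Lambda_0$ and draws

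$$z^{(t)}\sim\mu^{z^{(t-1)}},\qquad t=1,\dots,2\ell,$$

alternately on $\Lambda_1$ and $\Lambda_0$. The record is the whole sequence, and the new state is $z^{(2\ell)}$. The marginal of $\mu$ on $\Lambda_0$ is invariant for $K$.

Call an exact sample from $P^{\tau'}$ an *inner draw* if $\tau'$ extends $\tau$ and pins all of $\Lambda_0$ or all of $\Lambda_1$. A step of $K$ uses $2\ell$ inner draws.

**Proposition 2.** *The kernel $K$ has a follower that uses at most $4Nn^2$ inner draws in expectation, on every input.*

*Proof.* Start from the second state, $\tilde z^{(0)}=y$. Given $\tilde z^{(t-1)}$, change $z^{(t-1)}$ into $\tilde z^{(t-1)}$ one site at a time. Apply the corresponding calls to Edit in turn, starting from $z^{(t)}$, and call the result $\tilde z^{(t)}$. Return $\tilde z^{(2\ell)}$.

When the record is random, $z^{(t)}$ has distribution $\mu^{z^{(t-1)}}$ given the earlier terms of both sequences. By Lemma 3, $\tilde z^{(t)}$ then has conditional distribution $\mu^{\tilde z^{(t-1)}}$. This proves (F1).

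Now fix the record, and let $d_t$ count the sites where $z^{(t)}$ and $\tilde z^{(t)}$ differ. Lemma 3 holds for every input, so $\mathbb E\,d_t\le\frac13\mathbb E\,d_{t-1}$. Thus $\Pr(d_{2\ell}>0)\le n9^{-\ell}\le1/4$. If $d_0=0$, nothing is edited. This proves (F2).

The expected number of calls to Edit, including recursive ones, is at most $\frac43\sum_{t\ge0}n3^{-t}=2n$. Each makes at most $n$ calls to Match, and each of those needs fewer than $2N$ samples. Every sample is one coordinate of an inner draw. ∎

## 4 Exactness in Near-Linear Time

We supply the inner draws by recursion. To keep it shallow, we choose $\Lambda_0$ and $\Lambda_1$ so that pinning either one makes progress everywhere in the graph.

Consider the subgraph of $G$ induced by the free sites. Call a free site *deep* if its connected component in this subgraph has at least $\Delta^R$ sites.

> **Algorithm 3: Sample$(\tau)$**
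>
> 1. If no site is deep, sample each free component by enumerating its states, and return the result.
> 2. Greedily choose a maximal set $\Lambda_0$ of deep sites with pairwise distances at least $3R$.
> 3. For each $u\in\Lambda_0$, choose a free site at distance exactly $R$ from $u$. Let $\Lambda_1$ be the set of these partners.
> 4. Run Algorithm 1 with the kernel and follower of Section 3.3, any allowed starting values, and $m=\lceil\log_2(Nn^2)\rceil$. Make each inner draw with a fresh call to Sample. Let $z$ be the resulting assignment to $\Lambda_0$.
> 5. Return Sample$(\tau,z)$.

Define the *height* of a pinning to be the maximum, over deep sites $v$, of the number of free sites at distance less than $4R$ from $v$. If no site is deep, the height is zero. Fewer than $\Delta^r$ sites lie at distance less than $r$ from any site, so every height is below

$$D=\Delta^{4R}.$$

**Lemma 4.** *The partners in step 3 exist, and all the sites chosen in steps 2 and 3 have pairwise distances at least $R$. Any pinning that extends $\tau$ and pins all of $\Lambda_0$, or all of $\Lambda_1$, has smaller height than $\tau$.*

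*Proof.* The component of $u\in\Lambda_0$ has at least $\Delta^R$ sites, so it contains a site at distance at least $R$ from $u$. Along a path of free sites leading there, the distance from $u$ changes by at most one per step. It must therefore equal $R$ somewhere.

Sites of $\Lambda_0$ are at least $3R$ apart, and each is exactly $R$ from its partner. The triangle inequality gives the separation.

Suppose $v$ is deep under the extended pinning. Then it was deep under $\tau$. By maximality, some site of $\Lambda_0$ is at distance less than $3R$ from $v$, and its partner is at distance less than $4R$. Both were free, and at least one is now pinned, so the count at $v$ has fallen. If no deep site remains, the height has fallen from a positive value to zero. ∎

**Theorem 1.** *Under Assumption 1, for every pinning $\tau$, Algorithm 3 returns an exact sample from $P^\tau$ in expected time*

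$$O\big(n\,(\log n)^{2D}\big).$$

*A bound of the same order holds with probability $1-O(n^{-3})$. The constants depend only on $q,\Delta,b$ and $R$.*

*Proof.* We use induction on the height. Let $T_h$ be the largest expected running time over pinnings of height at most $h$.

At height zero, the free components are conditionally independent and each has fewer than $\Delta^R$ sites. So step 1 is exact, and $T_0=O(n)$.

At height $h\ge1$, Lemma 4 shows that the sets in step 4 are separated as Section 3 requires, and that every recursive call has height at most $h-1$. By induction these calls terminate and are exact. Propositions 1 and 2 then show that $z$ is an exact sample from the marginal of $P^\tau$ on $\Lambda_0$. Step 5 completes it to an exact sample from $P^\tau$.

By the same propositions, the expected number of direct calls to Sample is at most

$$2m\cdot2\ell+160\cdot2^{-m}\cdot4Nn^2+1\;\le\;4m\ell+641\;=\;O(\log^2n).$$

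Finding the components and carrying out steps 2 and 3 takes $O(n)$ time, since the balls involved have bounded size. The remaining work is $O(n)$ per call to Sample, plus $O(n\ell)$ per call to the follower. The expected number of follower calls is below one.

Whether a recursive call is made, and its input, are determined before it uses any randomness. We can therefore multiply the expected number of calls by the bound on their expected time:

$$T_h\le O(\log^2n)\,\big(T_{h-1}+O(n)\big).$$

Iterating fewer than $D$ times gives the expected time.

If every run of Algorithm 1 stops at its step 2, each call to Sample makes at most $2m\ell+1$ direct calls. There are then $O((\log n)^{2D})$ calls in all, and the time bound holds deterministically. Each run passes step 2 with probability $2^{-m}\le n^{-4}$. A union bound on the first run to do so gives probability $O(n^{-3})$. ∎

### 4.1 Comparison to Existing Exact Samplers

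Coupling from the past must certify that all starting states have coalesced. Without monotonicity, the known certificates need stronger conditions than rapid mixing does. Bounding chains handle the hard-core model for fugacity below $2/(\Delta-2)$ (Huber, 2004), whereas the uniqueness threshold is about $e/\Delta$. For colourings they need about $8\Delta/3$ colours (Jain et al., 2021), later reduced to about $5\Delta/2$ (Ding et al., 2025). Feng et al. (2022) and Anand and Jerrum (2022) obtain linear time from strong spatial mixing on graphs whose neighbourhoods grow subexponentially. Their results are better than ours on lattices, but do not reach the uniqueness threshold on general graphs.

The closest result is that of Göbel et al. (2024), who reach the hard-core threshold, and slightly fewer than $11\Delta/6$ colours, in expected time $O(n^2)$. We share their plan of running an expensive correction rarely. Their correction takes exponential time, so their chain must run until its error is exponentially small. Ours takes polynomial expected time, so a polynomially small error is enough.

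Other ingredients also have precedents. Asmussen et al. (1992) and Lee et al. (2014) use Bernoulli factories for exact sampling through regeneration. Fill (1998) runs coupled chains conditionally on an observed path. Chen and Feng (2024) simulate block updates recursively to obtain near-linear *approximate* samplers.

## 5 Demonstrations

We demonstrate the scope of Theorem 1 analytically, first checking its assumption and then returning to inference.

### 5.1 Ising, Hard-Core and Colouring Models

**Proposition 3.** *Fix $\Delta\ge3$. Each model below satisfies Assumption 1 on all graphs of degree at most $\Delta$, with constants independent of the graph. It therefore has an exact sampler with expected time $n(\log n)^{O(1)}$.*

1. *The Ising model $P^*(x)=\exp\big(\sum_v\alpha_vx_v+\sum_{uv}\beta_{uv}x_ux_v\big)$ on $\{\pm1\}^n$, where $|\alpha_v|\le A$ and $|\beta_{uv}|\le\beta$ for fixed $A,\beta$ with $(\Delta-1)\tanh\beta<1$.*
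2. *The hard-core model, which gives an independent set $I$ weight $\lambda^{|I|}$, for fixed $0<\lambda<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.*
3. *Uniform proper $q$-colourings, for fixed $q\ge11\Delta/6$.*

*Proof.* We start with part (a). For the Ising model take $b=1/(1+e^{2(A+\Delta\beta)})$. In the hard-core model each free site is vacant with conditional probability at least $1/(1+\lambda)$, so $b=\lambda(1+\lambda)^{-\Delta-1}$ works. For colourings $q\ge\Delta+2$, so each free neighbour avoids a given colour with conditional probability at least $1/2$. Thus $b=2^{-\Delta}/q$ works.

Part (b) follows from known results. For binary spins, the signed influence of $v$ on $w$ is the derivative of the log odds at $v$ with respect to the log activity at $w$. The odds at $v$ equal the odds at the root of the self-avoiding walk tree (Weitz, 2006). So the influence on $w$ is the sum of the root's influences on the copies of $w$ in that tree (Chen, Liu and Vigoda, 2020). These copies have depth at least $d(v,w)$.

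Influences on a tree multiply along paths, and an Ising edge contributes at most $\tanh\beta$ in absolute value. We can therefore take

$$\delta(r)=\sum_{k\ge r}\Delta(\Delta-1)^{k-1}(\tanh\beta)^k,$$

which decays exponentially. For the hard-core model in the stated range, Chen, Liu and Vigoda (2020) show that under any pinning the root's absolute influences on depth $k$ sum to at most $C\kappa^k$. Here $C$ and $\kappa<1$ depend only on $\lambda$ and $\Delta$. Summing over $k\ge r$ gives (b).

For colourings in the stated range, Chen, Feng, Guo, Zhang and Zou (2025) prove *coupling independence*: any two partial assignments that differ at one site have conditional distributions that can be coupled with a bounded expected number of disagreements. They also prove that this property implies (b) with exponentially decaying $\delta(r)$. ∎

Unless NP = RP, no polynomial-time sampler extends the first two ranges beyond their thresholds (Sly and Sun, 2014).

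### 5.2 Doubly-Intractable Inference

Suppose that $p(\cdot\mid\theta)$ satisfies Assumption 1 with common constants over the support of the prior. An example is an Ising model on a bounded-degree network, with a separate coupling of either sign on each edge and a prior supported in the range of Proposition 3. Drawing $x$ in (2) with Algorithm 3 gives a chain that leaves the posterior exactly invariant. Each iteration takes expected time $n(\log n)^{O(1)}$, apart from proposing $\theta'$ and evaluating the prior, proposal and factors. We make no claim about how quickly this outer chain mixes.

Exact samples also give positive estimates of $1/Z$, through the usual annealing product (Neal, 2001) read in reverse.

**Proposition 4.** *Let $P^*=e^{-H}$, where $H$ is a sum of clique terms and $|H|\le L=O(n)$. Suppose the distributions $P_s\propto e^{-sH}$, $0\le s\le1$, satisfy Assumption 1 with common constants. For $0<\varepsilon\le1$, there is a strictly positive unbiased estimator of $1/Z$ with relative variance at most $\varepsilon$ and expected time $\varepsilon^{-1}n^2(\log n)^{O(1)}$.*

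*Proof.* We may take $L\ge1$. Let $J=\lceil2L/\ln(1+\varepsilon)\rceil$ and $Z_j=\sum_xe^{-jH(x)/J}$. Use Theorem 1 to draw independent samples $X_j\sim P_{j/J}$ for $j=1,\dots,J$, and set

$$S=q^{-n}\prod_{j=1}^Je^{H(X_j)/J}.$$

The $j$th factor has mean $Z_{j-1}/Z_j$ and second moment $Z_{j-2}/Z_j$. Since $Z_0=q^n$ and $Z_J=Z$, we have $\mathbb ES=1/Z$ and

$$Z^2\,\mathbb ES^2=\frac{Z_{-1}}{Z_0}\cdot\frac{Z_J}{Z_{J-1}}\le e^{2L/J}\le1+\varepsilon.\qquad∎$$

The Ising models in Proposition 3 meet these conditions. For them, a pseudo-marginal chain using $S$ needs no sign correction.

## 6 Discussion

We have shown that Russian roulette on a coupled Markov chain can return an exact sample with no weights. For bounded-degree fields satisfying Assumption 1, exact sampling then costs only a polylogarithmic factor more than writing down a configuration. The same holds for the auxiliary draw in the exchange algorithm.

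The result has limits. The exponent $2\Delta^{4R}$ is very large, and grows as a model approaches its threshold. Unlike coupling from the past, our sampler needs a valid $R$ in order to be correct. The degree bound also excludes exponential random graph models on a complete host graph.

Proposition 1 does not depend on any of this graphical structure. It applies to any finite chain for which a follower can be built. A polynomial-time follower for a block of $O(n\log n)$ ordinary Gibbs updates would remove the recursion in Algorithm 3 and give exact samples in expected time $O(n\log^2n)$. Whether one exists under Assumption 1 remains open.
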